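\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb,float}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Otil}{\tilde{\mathcal{O}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Solve}{\textnormal{\textsc{Solve}}}
\newcommand{\Sample}{\textnormal{\textsc{Sample}}}
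\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{Variance-Reduced Quantum PCA,\\ with and without an Eigengap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a quantum algorithm which reads a classical data matrix and writes
down its leading principal component, converging exponentially fast from a
random start. For $n$ points with at most $d_s$ non-zeros each, unit average
squared norm and eigengap $\lambda$, each digit of accuracy takes time
$\Otil(d_sn+\sqrt{d_s}/\lambda)$. It also takes at most
$\Otil(N+\lambda^{-4/3})$, where $N$ is the input size. Thus, given quantum
random access memory, the $1/\lambda^2$ factor of variance-reduced PCA can be
lowered to $1/\lambda$. If the lengths of the points are slightly random, the
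eigengap drops out altogether: The runtime is $\Otil(d_sn\log^2(1/\epsilon))$
for accuracy $\epsilon$, however their directions are chosen. This covers
centered Gaussian data with any covariance. The main tool is a way to read out
the solution of a linear system from few copies of the expensive quantum
states, by letting cheaper states remove the noise.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X\in\reals^{d\times n}$ be a data matrix with columns
$\bx_1,\ldots,\bx_n$. The basic task of Principal Component Analysis (PCA) is
to solve
\begin{equation}\label{eq:problem}
\max_{\bw:\norm{\bw}=1}\bw^\top A\bw~,\qquad
A=\frac1n\sum_{i=1}^n\bx_i\bx_i^\top .
\end{equation}
Write $s_1\geq\ldots\geq s_d$ for the eigenvalues of $A$, and
$\bv_1,\ldots,\bv_d$ for its eigenvectors. We seek all $d$ coordinates of a
unit vector $\bw$ with $\inner{\bw,\bv_1}^2\geq1-\epsilon$, where $\epsilon$
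may be very small. Let $\lambda=s_1-s_2$ be the eigengap, $r=\mathrm{tr}(A)$
the average squared norm of the points, $d_s$ the largest number of non-zeros
in a point, and $N\leq d_sn$ the number of non-zeros in $X$. We discard zero
rows and columns, so $n,d\leq N$.

Power iterations and the Lanczos method \cite{GvL} pass over the data a number
of times which grows polynomially with $s_1/\lambda$. Oja's stochastic method
\cite{Oja} has cheap steps, but needs $\mathrm{poly}(1/\epsilon)$ of them.
Shamir \cite{Shamir} avoided both problems by variance reduction \cite{JZ}. For
points of bounded norm and a warm start, his VR-PCA algorithm takes time
$\Ocal(d_s(n+1/\lambda^2)\log(1/\epsilon))$. Since strongly convex finite sums
can be minimized with $1/\lambda$ in place of $1/\lambda^2$, he asked whether
the same holds for PCA. Garber et al.\ \cite{Garber} later removed the warm
start, and obtained
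\begin{equation}\label{eq:classical}
\Otil\left(N+\frac{d_s\,rs_1}{\lambda^2}\right)\qquad\text{and}\qquad
\Otil\left(N+\frac{N^{3/4}(d_s\,rs_1)^{1/4}}{\sqrt\lambda}\right)
\end{equation}
per digit of accuracy. Gupta and Sidford \cite{GS} reduced the factor $d_s$
for numerically sparse data. In all of these bounds, a nearly linear runtime
requires the data size to dominate a term quadratic in $1/\lambda$.

Quantum algorithms for PCA have mostly addressed other regimes. The algorithm
of Lloyd, Mohseni and Rebentrost \cite{LMR} returns a quantum state rather than
a list of coordinates (see \cite{Tang} for a classical counterpart). The
closest work to ours is by Chen, Gily\'en and de Wolf \cite{CGW}, who output
the top eigenvector of a $d\times d$ matrix in time $d^{1.5+o(1)}$, for
constant gap and accuracy. Their runtime is polynomial in $1/\epsilon$, so
their method plays the role of Oja's algorithm in the picture above.

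In this paper, we give a quantum algorithm in the role of VR-PCA. Its runtime
is
\[
\Otil\left(\left(N+\mu\Gamma\right)\log\frac1\epsilon\right),
\qquad\text{where}\qquad
\Gamma=1+\sum_{j\geq2}\frac{s_j}{s_1-s_j}~,\qquad
\mu=\frac{\norm{\,|X|\,}}{\norm{X}}.
\]
Here $|X|$ is the entrywise absolute value, and $\norm{\cdot}$ is the spectral
norm. These parameters always satisfy
\begin{equation}\label{eq:params}
\frac{s_1}{\lambda}\leq\Gamma\leq\frac r\lambda~,\qquad
1\leq\mu\leq\min\left\{\sqrt{d_s},~\sqrt{r/s_1},~\sqrt2N^{1/4}\right\}
\end{equation}
(see Appendix \ref{app:access}). We obtain three results:
\begin{itemize}
\item \emph{A linear dependence on $1/\lambda$.} A digit of accuracy costs
$\Otil(d_sn+\sqrt{d_s}\,r/\lambda)$. This is the rate Shamir asked about, with
a factor of $\sqrt{d_s}$ to spare in the second term. That term is smaller than
its counterpart in \eqref{eq:classical} by a factor of
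$\sqrt{d_s}\,s_1/\lambda$. The accelerated bound in \eqref{eq:classical} is
improved as well.
\item \emph{A dimension-free bound.} By Young's inequality, a digit also costs
$\Otil(N+(r/\lambda)^{4/3})$. The runtime is therefore nearly linear whenever
$\lambda/r\geq N^{-3/4}$, whereas the bound for VR-PCA needs
$\lambda/r\geq n^{-1/2}$.
\item \emph{No eigengap for random data.} Take any dataset, and rescale each
point independently by a random factor in $[1,1+1/\sqrt{d_s}]$. Then a block
version of the algorithm solves the resulting instance in time
$\Otil(d_sn\log^2(1/\epsilon))$. The same holds for centered Gaussian data with
an arbitrary covariance. We know of no earlier nearly linear time algorithm,
classical or quantum, even for a square matrix of independent standard
Gaussians.
\end{itemize}
These results assume quantum random access memory, as \cite{CGW} does, and
include the time to load the data into it. They do not settle Shamir's question
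for classical computers.

Our algorithm builds on shift-and-invert preconditioning \cite{Garber}, which
reduces PCA to linear systems, and on quantum linear system solvers
\cite{HHL,Ambainis,CKS,Costa}. It is known that such a solver gives a precise
classical answer when combined with state tomography \cite{KP20,ACGN} and
iterative refinement \cite{MFT}. Applied to PCA, that combination costs
\begin{equation}\label{eq:direct}
\Otil\left(N+d\sqrt{rs_1}/\lambda\right)
\end{equation}
per digit, because tomography runs the solver about $d$ times. This is already
linear in $1/\lambda$, but the factor $d$ rules out all three bounds above. Our
main technical contribution is to remove it. We run the solver on the original
system only a polylogarithmic number of times, and obtain the rest of the
information from a sequence of better conditioned systems.

\section{Algorithm and Analysis}\label{sec:alg}

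The core of the method is Algorithm \ref{alg:solve}, which solves
$(zI-A)\bu=\bb$ for a shift $z>s_1$. It needs an upper bound $G$ on
\[
\Gamma(z)=1+\sum_{j\geq1}\frac{s_j}{z-s_j}.
\]
Its only quantum step is $\Sample(\gamma,\bff,c,m)$, which returns a noisy
classical estimate of $((1+\gamma)I-A)^{-1}\bff$ by measuring $m$ outputs of a
quantum linear system solver. The parameter $c$ sets the scale of the estimate.
We define $\Sample$, and the sample sizes $m_\ell=\Otil(2^\ell)$, in
\secref{sec:proof}. Following \cite{Shamir}, we call a round of the outer loop
an \emph{epoch}.

\begin{algorithm}[H]
\caption{$\Solve(z,G,\bb,\eta)$}\label{alg:solve}
\begin{algorithmic}
\STATE Within this call, divide $A$ and $\bb$ by $z$, and round $G$ up to a power $2^L$
\STATE Let $\gamma_0=0$, and $\gamma_\ell=2^{\ell-L}$ for $\ell=1,\ldots,L$
\STATE $\tilde\bu=\mathbf0$,~~$B=G\norm{\bb}$\quad(if $\bb=\mathbf0$, return $\mathbf0$)
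\FOR{$\lceil\log_2(G/\eta)\rceil$ epochs}
  \STATE $\bg=\bb-(I-A)\tilde\bu$,~~$\bu_{-1}=\mathbf0$
  \FOR{$\ell=0,1,\ldots,L$}
    \STATE $\hat\by_\ell=\Sample\left(\gamma_\ell,~\bg+\gamma_\ell\bu_{\ell-1},~8B\sqrt{L+1},~m_\ell\right)$
    \STATE $\bu_\ell=\bg+A\hat\by_\ell$
  \ENDFOR
  \STATE $\tilde\bu=\tilde\bu+\bu_L$,~~$B=B/2$
\ENDFOR
\STATE Return $\tilde\bu$
\end{algorithmic}
\end{algorithm}

The algorithm reduces variance in two ways. The first is that of VR-PCA: An
epoch starts with an exact pass over the data, and then estimates only the
correction to the current iterate. The noise is thus proportional to the
current error bound $B$, and decays with it.

The second takes place inside an epoch. An estimate based on $m$ measurements
has noise of about $B/\sqrt m$ in every direction. For $m\ll d$, the noise is
much longer than the vector being estimated. However, noise in direction
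$\bv_j$ is hard to remove only if $s_j$ is close to $z$. Solving the system
with an added regularizer $\gamma$, centered at the previous estimate,
suppresses the old noise in all but about $\gamma G$ directions. So about
$\gamma G$ measurements were enough for that previous estimate. The new solve
adds noise of its own, but its quantum states cost only $\Otil(\mu/\gamma)$
each, so we can afford more of them. We repeatedly double both $\gamma$ and the
number of measurements, and every level costs $\Otil(\mu G)$. This balance of
costs resembles multilevel Monte Carlo \cite{Giles}.

Algorithm \ref{alg:pca} wraps the solver in a shift-and-invert scheme, along
the lines of \cite{Garber}. Its first loop lowers the shift towards $s_1$. Its
second loop is inverse iteration, written so that the right-hand sides tend to
zero.

\begin{algorithm}[H]
\caption{Quantum variance-reduced PCA}\label{alg:pca}
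\begin{algorithmic}
\STATE \textbf{Parameters:} Bound $\bar\Gamma\geq\Gamma$, accuracy $\epsilon$, confidence $\delta$
\STATE $\nu=\delta/(4\sqrt d)$,~~$J=\lceil\log_2(2/\nu)\rceil$,~~$\eta=\nu/(4J)$,~~$G=49\bar\Gamma$
\STATE Draw $\bw_0$ uniformly from the unit sphere
\STATE $\hat s=\norm{A^J\bw_0}^{1/J}$,~~$z=4\hat s$,~~$\tau=\hat s/\bar\Gamma$
\LOOP
  \STATE Apply $\Solve(z,G,\cdot,\eta)$ to $\bw_0$, $J$ times in succession, to get $\bu$
  \STATE $\hat\Delta=\norm{\bu}^{-1/J}$. If $\hat\Delta\leq\tau/6$, exit the loop. Otherwise, set $z=z-\hat\Delta/4$
\ENDLOOP
\STATE $\bw=\bw_0$
\FOR{$\lceil\log_2(1/(\nu\sqrt\epsilon))\rceil$ steps}
  \STATE $\bw'=\bw+\Solve\left(z,G,A\bw-(\bw^\top A\bw)\bw,\eta\right)$,~~$\bw=\bw'/\norm{\bw'}$
\ENDFOR
\STATE Return $\bw$
\end{algorithmic}
\end{algorithm}

Two remarks on the model come before the guarantees.

\begin{remark}\label{rem:model}
Runtime counts classical arithmetic operations (treated as exact, as in
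\cite{Shamir}), one- and two-qubit gates, and memory accesses. The memory is
written classically and can be read in superposition, at polylogarithmic cost.
The input is an ordinary list of non-zero entries. The $\Otil$ notation hides
polylogarithmic factors in $N$, $1/\delta$, $\log(1/\epsilon)$, and the
parameter supplied to the algorithm ($\bar\Gamma$, $r/\lambda_0$ or $\rho$
below).
\end{remark}

\begin{remark}\label{rem:linear}
At high accuracy, the term $N$ is necessary even if the data is already in
memory. Let $X$ be the all-ones matrix plus $c/n$ times a $0/1$ matrix whose
first row is zero, for a small constant $c$. To first order, the ratios between
the entries of $\bv_1$ give the row sums of the $0/1$ matrix, and determine
them exactly once $\epsilon\leq1/\mathrm{poly}(N)$. This reveals the parity of
$\Omega(N)$ bits, which takes $\Omega(N)$ quantum queries \cite{Beals}.
\end{remark}

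\begin{theorem}\label{thm:main}
Suppose that $\lambda>0$ and $\bar\Gamma\geq\Gamma$, and let
$\epsilon,\delta\in(0,\frac12)$. With probability at least $1-\delta$,
Algorithm \ref{alg:pca} returns a unit vector $\bw$ with
$\inner{\bw,\bv_1}^2\geq1-\epsilon$, in time
\[
\Otil\left(\left(N+\mu\bar\Gamma\right)\log\frac1\epsilon\right).
\]
\end{theorem}

The proof appears in \secref{sec:proof}. Taking $\bar\Gamma=r/\lambda$ and
using \eqref{eq:params} gives the first two results of the introduction. No
warm start is needed, and the norms of the points enter only through their
average. When $\mu r/\lambda$ exceeds $N$, we can do better by Chebyshev
acceleration, as shown in Appendix \ref{app:accel}:

\begin{theorem}\label{thm:accel}
Given $\lambda_0\in(0,\lambda]$, the guarantee of \thmref{thm:main} can be
attained in time
\[
\Otil\left(\left(N+\sqrt{N\mu r/\lambda_0}\right)\log\frac1\epsilon\right).
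\]
\end{theorem}

For $\lambda_0=\lambda$, the second term is at most
$d_s^{3/4}\sqrt{nr/\lambda}$. It is smaller than the accelerated term in
\eqref{eq:classical} by a factor of at least $(Ns_1/r)^{1/4}$, which for dense
data is at least $\max\{n,d\}^{1/4}$.

\section{Data with Random Lengths}\label{sec:random}

The bound $\Gamma\leq r/\lambda$ is tight only when much of the trace comes
from eigenvalues within $\Ocal(\lambda)$ of $s_1$. It turns out that a little
randomness in the lengths of the points prevents large clusters of nearly equal
eigenvalues.

We say that the data has \emph{$\rho$-smooth lengths}, for $\rho\geq1$, if
$\bx_i=\sqrt{\omega_i}\,\ba_i$, where $\ba_1,\ldots,\ba_n$ are arbitrary, and
conditioned on them, $\ln\omega_1,\ldots,\ln\omega_n$ are independent with
densities bounded by $\rho$.

\begin{theorem}\label{thm:random}
Suppose that the data has $\rho$-smooth lengths. Given $X$, $\rho$ and
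$\epsilon,\delta\in(0,\frac12)$, a block version of Algorithm \ref{alg:pca}
returns a unit vector $\bw$ with $\inner{\bw,\bv_1}^2\geq1-\epsilon$ in time
\[
\Otil\left(\left(N+\mu\rho n\right)\log^2\frac1\epsilon\right),
\]
with probability at least $1-\delta$ over the lengths and the algorithm. In
particular, if $\rho\leq\sqrt{d_s}$, the runtime is
$\Otil(d_sn\log^2(1/\epsilon))$.
\end{theorem}

The proof appears in \secref{sec:proofrandom}. Note that $\bv_1$ is the exact
leading eigenvector of the observed matrix, and that nothing is assumed about
the spectrum. The condition $\rho\leq\sqrt{d_s}$ holds in the following cases:
\begin{itemize}
\item \emph{Perturbed worst-case data.} An adversary picks the $\ba_i$, and
each is multiplied by an independent uniform factor in $[1,1+\varsigma]$, where
$\varsigma\leq1$. The density of $\ln\omega_i$ is at most $1/\varsigma$, so
$\varsigma=1/\sqrt{d_s}$ suffices.
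\item \emph{Gaussian data.} The points are independent centered Gaussians, with
arbitrary and possibly different covariances. If a covariance has rank
$k\leq d_s$, we can take $\omega_i\sim\chi_k^2$, independent of $\ba_i$. By
Stirling's bound, the density of $\ln\omega_i$ is at most $\sqrt{k/(4\pi)}$.
Conditioning on the covariances extends this to all mixtures of centered
Gaussians, including heavy-tailed ones.
\end{itemize}

For a concrete comparison, let $X$ be a $d\times d$ matrix of standard
Gaussians. Then $r\approx d$, $s_1\approx4$, and $\lambda$ is typically of
order $d^{-2/3}$ \cite{Johnstone,Soshnikov}. Up to logarithmic factors, the
runtime bound is $d^{8/3}$ for power iterations, $d^{7/3}$ for the Lanczos
method and for the better bound in \eqref{eq:classical}, and $d^{13/6}$ for
\eqref{eq:direct}. Fast matrix multiplication lowers the classical exponent,
but is not known to lower it to $2$. \thmref{thm:random} gives $d^2$.

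\section{Proof of \thmref{thm:main}}\label{sec:proof}

A unitary \emph{block-encodes} a matrix $K$ if $K$ is its submatrix on the
basis states in which all auxiliary qubits are zero. We use three known
results:
\begin{itemize}
\item \emph{State preparation} \cite{KP17}. Unit vectors
$\phi_1,\phi_2,\ldots$ with $\Ocal(N)$ non-zeros in total can be stored in time
$\Otil(N)$, so that the map $\ket{i}\ket{0}\mapsto\ket{i}\ket{\phi_i}$ and its
inverse take polylogarithmic time.
\item \emph{Linear systems} \cite{Costa}. Let $K$ be symmetric with eigenvalues
in $[1/\kappa,1]$, for a known $\kappa$. Given circuits which block-encode $K$
and prepare a unit vector $\bb$, one can prepare a state within trace distance
$\delta$ of $K^{-1}\bb/\norm{K^{-1}\bb}$, using
$\kappa\,\mathrm{polylog}(\kappa/\delta)$ controlled calls to these circuits
and their inverses. The remaining work is larger by at most a polylogarithmic
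factor. This bound holds for every $\bb$.
\item \emph{Hoeffding's inequality for vectors} \cite[Thm.~3.5]{Pinelis}. If
$\xi_i$ are independent zero-mean vectors with $\norm{\xi_i}\leq b_i$, then
$\norm{\sum_i\xi_i}>t\,(\sum_ib_i^2)^{1/2}$ with probability at most
$2e^{-t^2/2}$.
\end{itemize}
Rotation angles are stored with finite precision, but logarithmically many bits
make the resulting error negligible, and we include it in the error of the
linear system solver.

Each call to $\Sample$ is allowed to fail with probability $\delta'$, which is
$\delta/4$ divided by an upper bound on the number of calls in a successful
run. In all our algorithms, $\log(1/\delta')=\Otil(1)$. By a union bound over
the first failure, all calls succeed with probability at least $1-\delta/4$,
and after Part I we assume that they do. We let $D$ be the smallest power of
two with $D\geq\max\{n,d\}$, and set $t=\sqrt{2\ln(8D/\delta')}$.

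\subsection*{Part I: A Noisy Estimate from Few Measurements}

In Parts I and II, we use the normalization of Algorithm \ref{alg:solve}, so
$z=1$ and $G=2^L\geq\Gamma(1)$. Since $\Gamma(1)\geq1/(1-s_1)$, we have
\begin{equation}\label{eq:normalized}
0\preceq A\preceq\left(1-\frac1G\right)I~,\qquad
\sum_j\frac{s_j}{1-s_j}\leq G.
\end{equation}

The next lemma says that the estimate is accurate after applying any fixed
matrix of small Frobenius norm, which the measurement need not know. Classical
shadows \cite{HKP} have a similar property, and the use of a reference state to
recover signs is standard \cite{KP20,ACGN}.

\begin{lemma}\label{lem:sample}
Let $\gamma\in[0,1]$, $c>0$ and $\by=((1+\gamma)I-A)^{-1}\bff$. There is a
procedure $\Sample(\gamma,\bff,c,m)$ with runtime
$\Otil(N+m\mu/\max\{\gamma,1/G\})$, whose output $\hat\by\in\reals^d$ satisfies
the following. For any fixed matrix $F$ with $\norm{F}\leq1$, with probability
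at least $1-\delta'$,
\[
\norm{F(\hat\by-\by)}~\leq~\frac{2\norm{\by}^3}{c^2}
+\frac{c\,t^2\norm{F}_F}{\sqrt m}.
\]
\end{lemma}

\begin{proof}
Write $A=YY^\top$, where $Y$ is a multiple of $X$, and pad all vectors and
matrices with zeros to dimension $D$. Let $\sigma=\sqrt{1+\gamma}$ and
$\by'=Y^\top\by/\sigma$, so that $\norm{\by'}\leq\norm{\by}$. With $\be_1$ the
first standard basis vector,
\begin{equation}\label{eq:system}
\begin{pmatrix}\sigma I&0&0\\0&\sigma I&-Y\\0&-Y^\top&\sigma I\end{pmatrix}
\begin{pmatrix}c\,\be_1\\ \by\\ \by'\end{pmatrix}
=\begin{pmatrix}\sigma c\,\be_1\\ \bff/\sigma\\ \mathbf0\end{pmatrix}.
\end{equation}
Call this matrix $K$. By \lemref{lem:access} in the appendix, we can
block-encode $K/(\sigma+\alpha)$ in polylogarithmic time, for a known
$\alpha\leq4\mu$. By \eqref{eq:normalized}, the smallest eigenvalue of $K$ is
\[
\sigma-\sqrt{s_1}=\frac{1+\gamma-s_1}{\sigma+\sqrt{s_1}}
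\geq\frac13\max\{\gamma,1/G\}.
\]
We store the right-hand side of \eqref{eq:system} once, and run the quantum
solver $m$ times, each with error $\delta'/(2m)$. This takes the stated time.
At a cost of $\delta'/2$ in the failure probability, we may assume that each
run gives exactly the state
\[
\frac1Z\left(c\ket{0}\ket{\be_1}+\ket{1}\ket{\by}+\ket{2}\ket{\by'}\right),
\qquad Z^2=c^2+\norm{\by}^2+\norm{\by'}^2,
\]
where the kets of $\by$ and $\by'$ are not normalized.

Let $\bh_1,\ldots,\bh_D\in\{\pm1\}^D$ be the rows of the Walsh--Hadamard
matrix, whose first entries are all $1$. Draw one diagonal matrix $\Xi$ of
independent uniform signs, and store it. On each copy of the state, multiply
the block labelled $1$ by $\Xi$, apply the Hadamard transform to the second
register, and apply a Hadamard gate to the span of $\ket0,\ket1$ in the first.
Then measure both registers. For $a\in\{0,1\}$, the outcome $(a,j)$ has
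probability
\[
\frac{\left(c+(-1)^a\inner{\Xi\bh_j,\by}\right)^2}{2DZ^2}.
\]
On this outcome record the vector $\frac c2(-1)^a\,\Xi\bh_j$, and if $a=2$
record $\mathbf0$. Let $\hat\by$ be the first $d$ coordinates of the average of
the $m$ records. It is computed from the signed counts of the outcomes by one
fast Hadamard transform, in time $\Otil(m+D)$.

Since $\sum_j\bh_j\bh_j^\top=DI$, the expectation of a record given $\Xi$ is
\[
\frac c2\sum_j\frac{4c\inner{\Xi\bh_j,\by}}{2DZ^2}\,\Xi\bh_j=\frac{c^2}{Z^2}\,\by .
\]
As $1-c^2/Z^2\leq2\norm{\by}^2/c^2$, the bias accounts for the first term in
the lemma.

For the second term, note that $F\Xi\bh_j$ is a sum of the columns of $F$ with
independent uniform signs. By Hoeffding's inequality and a union bound, with
probability at least $1-\delta'/4$ we have $\norm{F\Xi\bh_j}\leq t\norm{F}_F$
for all $j$. Given such a $\Xi$, the centered records, multiplied by $F$, are
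independent and have norm at most $c\,t\norm{F}_F$. By Hoeffding's inequality
again, their average has norm at most $c\,t^2\norm{F}_F/\sqrt m$, except with
probability $\delta'/4$.
\end{proof}

\subsection*{Part II: Halving the Error in a Single Epoch}

We set $m_\ell=\lceil2^{\ell+11}(L+1)^3t^4\rceil$. The following lemma is the
key step.

\begin{lemma}\label{lem:epoch}
Let $M=I-A$, and let $\by_*=M^{-1}\bb-\tilde\bu$ be the error at the start of
an epoch. If $\norm{\by_*}\leq B$, then $\norm{\bu_L-\by_*}\leq B/2$. The epoch
takes time $\Otil(N+\mu G)$.
\end{lemma}

\begin{proof}
Since $M\by_*=\bg$, the vector $\by_*$ is a fixed point of both steps of the
inner loop:
\begin{equation}\label{eq:fixed}
\by_*=(M+\gamma I)^{-1}(\bg+\gamma\by_*)~\text{ for all }\gamma\geq0~,\qquad
\by_*=\bg+A\by_*.
\end{equation}
Let $\by_\ell=(M+\gamma_\ell I)^{-1}(\bg+\gamma_\ell\bu_{\ell-1})$ be the
vector estimated by $\hat\by_\ell$, and let $\by_{L+1}=\bu_L$. Then
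$\by_0=\by_*$. Subtracting \eqref{eq:fixed}, we get for $\ell=0,\ldots,L$ that
\begin{equation}\label{eq:recur}
\by_{\ell+1}-\by_*=F_\ell(\hat\by_\ell-\by_*)
=F_\ell(\by_\ell-\by_*)+F_\ell(\hat\by_\ell-\by_\ell),
\end{equation}
where $F_\ell=\gamma_{\ell+1}(M+\gamma_{\ell+1}I)^{-1}A$ for $\ell<L$, and
$F_L=A$.

These matrices do not depend on the measurements, and they are symmetric with
eigenvalues in $[0,1]$. Therefore, by \eqref{eq:normalized}, for $\ell<L$,
\[
\norm{F_\ell}_F^2\leq\mathrm{tr}(F_\ell)
=\sum_j\frac{\gamma_{\ell+1}s_j}{1-s_j+\gamma_{\ell+1}}
\leq\gamma_{\ell+1}G=2^{\ell+1}.
\]
Likewise, $\norm{F_L}_F^2\leq\mathrm{tr}(A)\leq G\leq2^{L+1}$.

We now show by induction that
$\norm{\by_\ell-\by_*}\leq\frac{\ell B}{2(L+1)}$. If this holds for some
$\ell\leq L$, then $\norm{\by_\ell}\leq2B$. Conditioning on the past and
applying \lemref{lem:sample} with $c=8B\sqrt{L+1}$,
\[
\norm{F_\ell(\hat\by_\ell-\by_\ell)}
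~\leq~\frac{16B^3}{64B^2(L+1)}+\frac{8B\sqrt{L+1}}{32(L+1)^{3/2}}
~=~\frac{B}{2(L+1)}.
\]
By \eqref{eq:recur}, the claim holds for $\ell+1$. The case $\ell=L+1$ is the
required error bound.

Note that $\hat\by_\ell$ and $\bu_\ell$ may be far from $\by_*$ for small
$\ell$. This does not affect the runtime, since the cost of the quantum solver
does not depend on its right-hand side. As
$\max\{\gamma_\ell,1/G\}=2^{\ell-L}$, level $\ell$ costs
$\Otil(N+m_\ell\,\mu\,2^{L-\ell})=\Otil(N+\mu G)$, and there are $L+1$ levels.
\end{proof}

The initial error is $\norm{M^{-1}\bb}\leq G\norm{\bb}$. Applying
\lemref{lem:epoch} to each epoch, and undoing the normalization, we get:

\begin{lemma}\label{lem:solve}
If $z>s_1$, $G\geq\Gamma(z)$ and $\eta\leq\frac12$, then $\Solve(z,G,\bb,\eta)$
takes time $\Otil((N+\mu G)\log(1/\eta))$, and its output is within distance
$\eta\norm{\bb}/z$ of $(zI-A)^{-1}\bb$.
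\end{lemma}

\subsection*{Part III: From Linear Systems to the Eigenvector}

With probability at least $1-\delta/4$, the random start satisfies
$|\inner{\bw_0,\bv_1}|\geq\nu$, and we assume that it does. Then
$\nu s_1^J\leq\norm{A^J\bw_0}\leq s_1^J$, so $\hat s\in[s_1/2,s_1]$. The next
lemma does not require an eigengap.

\begin{lemma}\label{lem:shift}
Let $\tau\in(0,s_1]$, and suppose that the solver has the accuracy stated in
\lemref{lem:solve} for all shifts $z\in[s_1+\tau/24,4s_1]$. Then the first loop
of Algorithm \ref{alg:pca} uses only such shifts, and exits after
$\Ocal(\log(2s_1/\tau))$ rounds with $z-s_1\leq\tau/3$.
\end{lemma}

\begin{proof}
Let $\Delta=z-s_1$, which initially lies in $[s_1,3s_1]$, and let
$Q=\Delta(zI-A)^{-1}$. Then $\norm{Q}=1$ and $Q\bv_1=\bv_1$. Since
$\Delta\leq z$, the output of the solver on an input $\bb$, multiplied by
$\Delta$, is within $\eta\norm{\bb}$ of $Q\bb$. By induction, the result $\bu$
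of $J$ successive calls starting from $\bb$ satisfies
\begin{equation}\label{eq:power}
\norm{\Delta^J\bu-Q^J\bb}\leq\left((1+\eta)^J-1\right)\norm{\bb}
\leq2J\eta\norm{\bb}\qquad\text{if }J\eta\leq1.
\end{equation}
For $\bb=\bw_0$, we have $\nu\leq\norm{Q^J\bw_0}\leq1$ and $2J\eta=\nu/2$.
Hence $\nu/2\leq\Delta^J\norm{\bu}\leq2$, which implies
$\hat\Delta\in[\Delta/2,2\Delta]$.

If the loop exits, then $\Delta\leq2\hat\Delta\leq\tau/3$. Otherwise
$\Delta>\tau/12$, and the next value of $\Delta$ lies in
$[\Delta/2,7\Delta/8]$. So $\Delta$ decreases geometrically, and stays above
$\tau/24$.
\end{proof}

In Algorithm \ref{alg:pca}, \eqref{eq:params} gives
$s_1/(2\bar\Gamma)\leq\tau\leq\lambda$. For $z\geq s_1+\tau/24$, we have
\[
\Gamma(z)\leq\frac{s_1}{z-s_1}+\Gamma\leq49\bar\Gamma=G,
\]
so Lemmas \ref{lem:solve} and \ref{lem:shift} apply. The final shift satisfies
$z-s_1\leq\lambda/3$, and hence $(z-s_1)/(z-s_2)\leq1/4$.

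Now consider one step of the second loop. Let $\theta$ be the acute angle
between $\bw$ and the line spanned by $\bv_1$, and suppose that
$\tan\theta\leq1/\nu$, as is true initially. Let $R=\bw^\top A\bw\leq s_1$.
With an exact solver, $\bw'$ would equal
\[
\bw+(zI-A)^{-1}(A-RI)\bw=(z-R)(zI-A)^{-1}\bw .
\]
The component of this vector along $\bv_1$ has length
$\beta=\frac{z-R}{z-s_1}\cos\theta\geq\cos\theta$, and the orthogonal component
has length at most $\frac14\beta\tan\theta$. The Rayleigh quotient minimizes
the norm of the residual, so
$\norm{(A-RI)\bw}\leq\norm{(A-s_1I)\bw}\leq s_1\sin\theta$. By
\lemref{lem:solve}, the error in $\bw'$ is then at most
$\eta\sin\theta\leq\eta\beta\tan\theta$. Since $\eta\leq1/8$ and
$\eta\tan\theta\leq1/4$, the new angle satisfies
\[
\tan\theta'\leq\frac{1/4+\eta}{1-\eta\tan\theta}\,\tan\theta\leq\frac12\tan\theta .
\]
At the end of the loop, $\tan\theta\leq\sqrt\epsilon$, so
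$\inner{\bw,\bv_1}^2\geq1-\epsilon$. The algorithm makes
$\Otil(\log(1/\epsilon))$ calls to $\Solve$. Each costs
$\Otil(N+\mu\bar\Gamma)$, because $\eta$ does not depend on $\epsilon$. This
proves the theorem.

\section{Proof of \thmref{thm:random}}\label{sec:proofrandom}

We condition on $\ba_1,\ldots,\ba_n$. We will bound the failure probability by
a constant multiple of $\delta$, which suffices after rescaling $\delta$.

\subsection*{Part I: Eigenvalues Do Not Cluster}

An \emph{$h$-grid} is a partition of $(0,\infty)$ into cells of the form
$(e^{-h}E,E]$. The following lemma adapts to our setting the eigenvalue
counting estimates for random Schr\"odinger operators. The first half of its
proof follows an idea of Stollmann \cite{Stollmann}, and the second half
follows Combes, Germinet and Klein \cite{CGK}.

\begin{lemma}\label{lem:count}
For any fixed $h$-grid and $p\geq1$, the probability that some cell contains at
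least $p$ eigenvalues of $A$ is at most $n(n\rho h)^{p-1}/p!$.
\end{lemma}

\begin{proof}
Let $Z_C$ be the number of eigenvalues in the cell $C$, with multiplicity. It
suffices to show that
\begin{equation}\label{eq:moment}
\sum_C\E\binom{Z_C}{p}\leq\frac{n(n\rho h)^{p-1}}{p!}.
\end{equation}
We prove this by induction on $p$, for every sum of at most $n$ of the terms
$\frac1n\omega_i\ba_i\ba_i^\top$. For $p=1$ it holds because the rank is at
most $n$.

Fix a cell $C=(e^{-h}E,E]$, and let $\varphi(H)$ count the eigenvalues of a
matrix $H$ which exceed $E$. Then $Z_C=\varphi(e^hA)-\varphi(A)$. We pass from
$A$ to $e^hA$ by multiplying the weights $\omega_i$ by $e^h$ one at a time.
This gives $Z_C=\sum_iZ_{C,i}$, where $Z_{C,i}$ is the change in $\varphi$ at
step $i$.

Fix all weights but $\omega_i$. By eigenvalue interlacing, $\varphi$ is a
non-decreasing function of the $i$-th weight, and increases by at most $1$ over
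all of $[0,\infty)$. So $Z_{C,i}\in\{0,1\}$, and $Z_{C,i}=1$ only if the single
jump of this function lies in $[\omega_i,e^h\omega_i]$. This confines
$\ln\omega_i$ to an interval of length $h$. Therefore, given the other weights,
$Z_{C,i}=1$ with probability at most $\rho h$.

Let $Z_C^{(i)}$ be the number of eigenvalues in $C$ after deleting the $i$-th
term. It does not depend on $\omega_i$, and by interlacing,
$Z_C-1\leq Z_C^{(i)}$. For $p\geq2$, using
$p\binom Zp=Z\binom{Z-1}{p-1}$, we get
\[
p\,\E\binom{Z_C}{p}
\leq\sum_i\E\left[Z_{C,i}\binom{Z_C^{(i)}}{p-1}\right]
\leq\rho h\sum_i\E\binom{Z_C^{(i)}}{p-1}.
\]
Summing over $C$ and applying the induction hypothesis gives \eqref{eq:moment}.
\end{proof}

\begin{lemma}\label{lem:spectrum}
Let $p=\Ocal(\log(n/\delta))$ be the smallest integer with $p!\geq n/\delta$.
With probability at least $1-2\delta$,
\[
1+\sum_{j>4p}\frac{s_j}{s_1-s_j}~\leq~\bar\Gamma:=1+2p\rho n\ln n
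\qquad\text{and}\qquad
\frac{\lambda}{s_1}~\geq~\frac{\delta}{4n^2\rho}.
\]
\end{lemma}

\begin{proof}
Take $h=1/(n\rho)$ in \lemref{lem:count}. With probability at least $1-\delta$,
every cell has fewer than $p$ eigenvalues. If $s_j>0$, the interval $[s_j,s_1]$
contains at least $j$ eigenvalues, and meets at most $n\rho\ln(s_1/s_j)+2$
cells. For $j>4p$, it follows that $\ln(s_1/s_j)\geq j/(2p\rho n)$, and so
\[
\frac{s_j}{s_1-s_j}\leq\frac1{\ln(s_1/s_j)}\leq\frac{2p\rho n}{j}.
\]
At most $n$ eigenvalues are positive, so summing over $j$ proves the first
claim.

For the second, apply \lemref{lem:count} with $2$ in place of $p$ and
$h=\delta/(n^2\rho)$, to two grids which differ by a factor of $e^{h/2}$. With
probability at least $1-\delta$, no cell of either grid has two eigenvalues.
Then $s_2\leq e^{-h/2}s_1$, so $\lambda/s_1\geq1-e^{-h/2}\geq h/4$.
\end{proof}

\subsection*{Part II: The Block Algorithm}

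Assume the conclusions of \lemref{lem:spectrum}, and let $k=4p$ and
$\epsilon'=\epsilon\delta/(8n^2\rho)$. It suffices to find a unit vector with
$\bw^\top A\bw\geq(1-2\epsilon')s_1$, because then
$1-\inner{\bw,\bv_1}^2\leq2\epsilon's_1/\lambda\leq\epsilon$. For a positive
semidefinite matrix of dimension at most $k$, repeated squaring finds a vector
whose Rayleigh quotient has relative error $\epsilon'$, in time
$\Ocal(k^3\log(k/\epsilon'))$. This settles the case $d\leq k$, so assume that
$d>k$.

We run the first loop of Algorithm \ref{alg:pca}, with $\bar\Gamma$ from
\lemref{lem:spectrum} and with $G=(48k+1)\bar\Gamma$. For $z\geq s_1+\tau/24$,
each of the top $k$ eigenvalues contributes at most $48\bar\Gamma$ to
$\Gamma(z)$. Hence $\Gamma(z)\leq G$, and Lemmas \ref{lem:solve} and
\ref{lem:shift} apply. Moreover, $\bar\Gamma\geq s_1/(s_1-s_{k+1})$, so
$\tau\leq s_1-s_{k+1}$. For the final shift, the matrix $Q=\Delta(zI-A)^{-1}$
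thus fixes $\bv_1$, and has norm at most $1/4$ on the span of
$\bv_{k+1},\ldots,\bv_d$.

We replace the second loop by the following. Draw a $d\times k$ standard
Gaussian matrix $W_0$. Apply $\Solve(z,G,\cdot,\eta')$ to each column, $J'$
times in succession, to get a matrix $W$. Then maximize the Rayleigh quotient
over the column space of $W$, to relative error $\epsilon'$. This last step is
an eigenvalue problem of dimension at most $k$.

To choose $J'$ and $\eta'$, let $V=(\bv_1,\ldots,\bv_k)$ and
$\by=(V^\top W_0)^{-1}\be_1$. The distance of the first row of $V^\top W_0$
from the span of the other rows is $1/\norm{\by}$, and it is distributed as the
absolute value of a standard Gaussian. Combining this with Markov's inequality
for $\norm{W_0}_F^2$, we have with probability at least $1-2\delta$ that
\[
\norm{W_0}_F\norm{\by}\leq C_0:=\sqrt{dk}\,\delta^{-3/2}.
\]
By construction, $W_0\by=\bv_1+\bff$, where $\bff$ is orthogonal to
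$\bv_1,\ldots,\bv_k$ and $\norm{\bff}\leq C_0$. Applying \eqref{eq:power} to
each column,
\[
\norm{\Delta^{J'}W\by-\bv_1}
\leq\norm{Q^{J'}\bff}+2J'\eta'\norm{W_0}_F\norm{\by}
\leq\left(4^{-J'}+2J'\eta'\right)C_0.
\]
With $J'=\lceil\log_4(2C_0/\sqrt{\epsilon'})\rceil$ and
$\eta'=\sqrt{\epsilon'}/(4J'C_0)$, this is at most $\sqrt{\epsilon'}$. The sine
of the angle between $W\by$ and $\b v_1$ is then at most $\sqrt{\epsilon'}$, so
the Rayleigh quotient of $W\by$ is at least $(1-\epsilon')s_1$. That of the
output is at least $(1-2\epsilon')s_1$, as needed.

There are $\Otil(\log(1/\epsilon))$ calls to $\Solve$. Since
$G=\Otil(\rho n)$, each costs $\Otil((N+\mu\rho n)\log(1/\epsilon))$, which
proves the theorem.

\section{Discussion}

We showed that a quantum computer can find the leading principal component to
high accuracy, in time which is the sum of the input size and a term linear in
$1/\lambda$. For data with slightly random lengths, the eigengap disappears
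from the bound. The classical and quantum parts of the algorithm have separate
jobs: A few exact passes over the data supply the accuracy, and the quantum
solver supplies rough information about the directions in which such passes
make slow progress.

Several questions remain. First, the factor $\mu$ comes only from the way we
access $X$. Removing it would give a runtime of $\Otil(N+r/\lambda)$, and we
have no lower bound showing that the exponent $4/3$ is needed. Second, our
$d_s$ is the maximal sparsity of the points, whereas \cite{Shamir} needs only
their average sparsity. Third, we have treated a single principal component,
and have not tried to reduce the logarithmic factors. Finally, it would be
interesting to know how much of the speedup survives without quantum random
access memory, and whether any classical algorithm can match
\thmref{thm:random} on Gaussian data.

\appendix

\section{Accessing the Data Matrix}\label{app:access}

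We first verify \eqref{eq:params}. The bounds on $\Gamma$ follow from writing
it as $s_1/\lambda+\sum_{j\geq3}s_j/(s_1-s_j)$. The bounds
$1\leq\mu\leq\sqrt{r/s_1}$ follow from $\norm{X}\leq\norm{\,|X|\,}\leq\norm{X}_F$.
Next, every row of $X$ has norm at most $\norm{X}$. So for a unit vector $\bw$,
the Cauchy--Schwarz inequality gives
\[
\norm{\,|X|^\top\bw}^2=\sum_i\Big(\sum_j|X_{ji}|w_j\Big)^2
\leq d_s\sum_jw_j^2\sum_iX_{ji}^2\leq d_s\norm{X}^2,
\]
which shows that $\mu\leq\sqrt{d_s}$. By the same calculation, the columns with
at most $\sqrt N$ non-zeros contribute at most $\sqrt N\norm{X}^2$ to the sum
over $i$. There are at most $\sqrt N$ other columns, and each contributes at
most $\norm{X}^2$. Hence $\mu^2\leq2\sqrt N$.

The block-encoding below is the quantum walk construction of Childs
\cite{Childs}, with the Perron vector replaced by a substitute which is cheap
to compute. Rescaling $X$ only rescales $\alpha$, so the preprocessing is done
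once.

\begin{lemma}\label{lem:access}
Write the matrix in \eqref{eq:system} as $K=\sigma I-S$. In time $\Otil(N)$,
one can compute $\alpha\in[\mu\norm{Y},4\mu\norm{Y}]$ and a data structure with
which $K/(\sigma+\alpha)$ can be block-encoded in polylogarithmic time, for any
$\sigma>0$.
\end{lemma}

\begin{proof}
Note that $\norm{\,|S|\,}=\mu\norm{Y}$. Let $\mathbf1$ be the all-ones vector,
and let $q=\lceil\log_2(3D)\rceil$. For a trial value $\alpha$, compute the
positive vector $\bpi=\sum_{i=0}^{q-1}(|S|/\alpha)^i\mathbf1$, and test whether
$|S|\bpi\leq\alpha\bpi$ entrywise. We have
\[
(|S|/\alpha)\bpi=\bpi-\mathbf1+(|S|/\alpha)^q\mathbf1,
\]
so the test passes whenever $\alpha\geq2\norm{\,|S|\,}$. Conversely, by the
Schur test, it passes only if $\alpha\geq\norm{\,|S|\,}$. Starting from
$\alpha=\max_{i,j}|S_{ij}|$ and doubling until the test passes, we get $\alpha$
in the required range after $\Ocal(\log N)$ trials.

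Add a new index $\bot$. For each row $i$ of $S$, define the unit vector
$\phi_i$ by
\[
\phi_i(j)=\sqrt{\frac{|S_{ij}|\,\pi_j}{\alpha\,\pi_i}},
\]
with the remaining mass placed on $\bot$. The test ensures that this mass is
non-negative. Let $\phi_i'$ be the same vector, with entry $j\neq\bot$
multiplied by the sign of $S_{ij}$. These vectors have $\Ocal(N)$ non-zeros in
total, so we can store them and implement
$U:\ket{i}\ket0\mapsto\ket{i}\ket{\phi_i}$ and
$U':\ket{i}\ket0\mapsto\ket{i}\ket{\phi'_i}$. Apply $U$, swap the two
registers, and apply the inverse of $U'$. For $i,j\neq\bot$, the amplitude of
going from $\ket{j}\ket0$ to $\ket{i}\ket0$ is
$\phi'_i(j)\phi_j(i)=S_{ij}/\alpha$. So this circuit block-encodes $S/\alpha$.

Finally, prepare one more qubit with amplitudes proportional to
$(\sqrt\sigma,\sqrt\alpha)$. Controlled on it being $1$, apply the negative of
this circuit, and then undo the preparation. The result block-encodes
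$(\sigma I-S)/(\sigma+\alpha)$.
\end{proof}

\section{Proof of \thmref{thm:accel}}\label{app:accel}

We run Algorithm \ref{alg:pca} with $\tau=\lambda_0$ and a different solver. By
Part III of \secref{sec:proof}, it suffices to attain the accuracy of
\lemref{lem:solve} in time $\Otil(N+\sqrt{N\mu r/\lambda_0})$, for every shift
$z\in[s_1+\lambda_0/24,4s_1]$.

From $\alpha$ and $\hat s$ we know $\mu$ up to a constant factor, so we can
choose $\gamma=\Theta(\mu r/N)$. Let $M=zI-A$ and
$P=\gamma(M+\gamma I)^{-1}$. Since $\Gamma(z+\gamma)\leq1+r/\gamma$,
\lemref{lem:solve} lets us multiply by $P$, with any inverse polynomial
accuracy, in time $\Otil(N)$. Moreover,
\[
M^{-1}=\frac1\gamma(I-P)^{-1}P~,\qquad
\norm{P}\leq\vartheta:=\frac{\gamma}{\gamma+\lambda_0/24}.
\]
Define $\zeta\in(0,1)$ by $\vartheta=2\zeta/(1+\zeta^2)$, so that
$1-\zeta\geq\sqrt{1-\vartheta}$. The generating function of the Chebyshev
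polynomials of the second kind gives
\[
(I-P)^{-1}=(1+\zeta^2)\sum_{j\geq0}\zeta^j\,U_j(P/\vartheta)~,\qquad
\norm{U_j(P/\vartheta)}\leq j+1.
\]
For inverse polynomial accuracy, it is enough to keep
$T=\Otil(\sqrt{1+\gamma/\lambda_0})$ terms. We apply them to a vector using the
recurrence $U_{j+1}(x)=2xU_j(x)-U_{j-1}(x)$. An error introduced at one step
appears $i$ steps later multiplied by $U_i(P/\vartheta)$, so it grows by a
factor of at most $T+1$. The quantities $T$, $1/\vartheta$, $z/\gamma$ and
$1/\eta$ are all polynomially bounded in the parameters of
Remark~\ref{rem:model}, so inverse polynomial accuracy in each multiplication
suffices. The total time is $\Otil(NT)=\Otil(N+\sqrt{N\mu r/\lambda_0})$.

\end{document}
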